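# Approximating Stackelberg Prediction Game with Least Squares Loss and $\ell_p$ Manipulation Cost: Optimal Ratios under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Stackelberg prediction game with least squares loss (SPG-LS), a learner commits to a linear predictor, and data providers then alter their features at a cost. When the cost is the squared Euclidean norm, the game can be solved globally through a spherically constrained least squares reformulation. We determine how well it can be solved when the cost is the squared $\ell_p$ norm, for every fixed rational $p\ge1$ and for $p=\infty$. Under the Exponential Time Hypothesis (ETH), the best approximation ratio achievable in polynomial time is $1$ for $p=1$ and exactly $p-1$ for $2\le p<\infty$. No constant ratio is achievable for $1<p<2$ or $p=\infty$. The algorithms are deterministic and unconditional, and the ratio $p-1$ comes from rounding a single convex relaxation. The lower bounds come from a general result: under ETH, it is hard to distinguish a subspace in which all vectors have nearly Gaussian entries from one containing a vector with nearly any prescribed centered distribution of entries. This result also excludes constant-factor approximation of sparse principal component analysis under ETH.

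## 1. Introduction

People who are scored by a predictor often have a reason to change the data they report. The Stackelberg prediction game (Brückner & Scheffer, 2011) models this interaction. A learner announces a predictor, and each data provider moves its features to obtain a more favorable prediction, paying a cost for the move. The learner wants to be accurate on the altered data, so it faces a bi-level optimization problem.

Bishop et al. (2020) found a subclass that can be solved globally, the SPG-LS. Both sides have least squares losses, and the cost of a move is its squared Euclidean length. Their method solves a sequence of semidefinite programs, which Wang et al. (2021) replaced by one cone program. Wang et al. (2022) then showed that a change of variables turns the game into a spherically constrained least squares (SCLS) problem, to which fast trust region methods apply. Wei et al. (2026) give a further low-complexity solver.

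These methods rely on the Euclidean cost. The cost, however, is the part of the model that says what providers are able to do. An $\ell_1$ cost describes a provider who pays for each feature separately, and an $\ell_\infty$ cost describes one who pays only for the most conspicuous change. It is therefore natural to ask how much of the tractability belongs to the game and how much belongs to the Euclidean norm.

In this paper, we answer this question for all $\ell_p$ costs. The table gives the best ratio between the learner's loss and the optimal loss that a polynomial time algorithm can guarantee, up to an arbitrarily small additive error. The algorithms are unconditional, and the lower bounds assume ETH.

| Cost | $p=1$ | $1<p<2$ | $p=2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|---|---|
| Best ratio | $1$ | no constant | $1$ (known) | $p-1$ | no constant |

The difficult case of the game asks for the distance, in an ellipsoidal metric, from a point inside a convex body to the boundary. The closest earlier results treat the center of an $\ell_q$ ball, where $1/p+1/q=1$. That problem is the computation of a $2\to q$ operator norm. For $q<2$, the optimal ratio for the squared norm is $(\mathbb E|g|^q)^{-2/q}\le\pi/2$, with $g$ a standard Gaussian (Nesterov, 1998; Briët et al., 2017; Bhattiprolu et al., 2019). For $q=4$, Barak et al. (2012) exclude constant ratios under ETH. Our threshold $p-1$ is unbounded in $p$. It arises from points close to the boundary, and both the algorithm and the lower bound need new arguments there.

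Our contributions are the following.

- We observe that the SCLS reformulation extends to every norm. Consequently, for every efficiently computable norm, the game is solvable in polynomial time when there are at least as many features as samples. For the $\ell_1$ cost it is solvable on all instances.
- For $2\le p<\infty$, we give a deterministic algorithm with ratio $p-1$. It also covers weighted and group versions of the $\ell_p$ cost.
- Under ETH, we prove matching lower bounds for all $p\notin\{1,2\}$. The main tool is a hardness theorem for detecting non-Gaussian vectors in a subspace. Related hardness results for moment problems and for sparse principal component analysis (PCA) were obtained from the Small-Set Expansion Hypothesis (Barak et al., 2012; Chan et al., 2016; Hopkins & Li, 2019).

## 2. Preliminaries

The learner has samples $(x_i,y_i,z_i)$ for $i\in[m]$. Here $x_i\in\mathbb R^n$ is the $i$-th row of $X$, $y_i$ is the true label, and $z_i$ is the label that provider $i$ wants. Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, and a number $\gamma>0$. Given a predictor $w\in\mathbb R^n$, provider $i$ reports
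$$
\hat x_i\in\operatorname*{argmin}_{\hat x}\ (w^T\hat x-z_i)^2+\gamma\|\hat x-x_i\|^2 .
$$
The learner's loss and the value of the game are
$$
v(w)=\sum_{i=1}^m(w^T\hat x_i-y_i)^2,\qquad v^*=\inf_w v(w).
$$
We speak of the *$\ell_p$ cost* when $\|\cdot\|=\|\cdot\|_p$.

### 2.1. Fractional Reformulation

As in strategic classification with norm costs (Dong et al., 2018), the response depends on the cost only through the dual norm. The Euclidean case of the next lemma is due to Bishop et al. (2020).

**Lemma 2.1.** *Let $\alpha=\|w\|_*^2/\gamma$. For every choice of best responses,*
$$
v(w)=\Big\|\frac{Xw+\alpha z}{1+\alpha}-y\Big\|_2^2 .
$$

*Proof.* The case $w=0$ is clear. Otherwise, the cheapest move that shifts the prediction by $t$ has norm $|t|/\|w\|_*$ and costs $t^2/\alpha$. The function $(w^Tx_i+t-z_i)^2+t^2/\alpha$ has the unique minimizer $t=\alpha(z_i-w^Tx_i)/(1+\alpha)$. ∎

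### 2.2. Computational Model

All data are rational, and $p$ is a fixed rational number or $\infty$. A *$\rho$-approximation algorithm* takes an instance and a rational $\epsilon\in(0,1]$ and returns $w$ with $v(w)\le\rho v^*+\epsilon$. Polynomial time means polynomial in the input size and $\log(1/\epsilon)$.

A norm is *computable* if it can be evaluated to any requested number of bits in polynomial time, and its ratio to $\|\cdot\|_2$ lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The ellipsoid method then evaluates the dual norm and solves the convex programs below to any accuracy in polynomial time (Grötschel et al., 1988).

We use ETH in the following equivalent form (Impagliazzo et al., 2001): no deterministic algorithm decides 3SAT with $\nu$ clauses in time $2^{o(\nu)}$. The notation $\tilde O(\cdot)$ hides polylogarithmic factors.

## 3. Main Results

We first put the game in geometric form. Let
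$$
L=\tfrac12\begin{pmatrix}X&z\end{pmatrix},\qquad b=y-z/2,\qquad Q(r)=\|Lr-b\|_2^2,\qquad v_0=\min_{r\in\mathbb R^{n+1}}Q(r).
$$
On $\mathbb R^n\times\mathbb R$ define the mutually dual norms
$$
N(\theta',\theta_{n+1})=\big(\gamma\|\theta'\|^2+\theta_{n+1}^2\big)^{1/2},\qquad N_*(u,a)=\big(\|u\|_*^2/\gamma+a^2\big)^{1/2}.
$$
The next lemma uses the change of variables of Wang et al. (2022), which does not require the norm to be Euclidean.

**Lemma 3.1.** *The map*
$$
w\mapsto r=\Big(\frac{2w}{1+\alpha},\ \frac{\alpha-1}{\alpha+1}\Big),\qquad \alpha=\|w\|_*^2/\gamma,
$$
*is a bijection from $\mathbb R^n$ onto $\{N_*=1\}\setminus\{(0,1)\}$, and $v(w)=Q(r)$. Its inverse is $(u,a)\mapsto u/(1-a)$. Hence*
$$
v^*=\min\{Q(r):N_*(r)=1\}.\tag{1}
$$

*Proof.* We have $N_*(r)^2=(4\alpha+(\alpha-1)^2)/(1+\alpha)^2=1$. Writing $r=(u,a)$, we also have $1-a=2/(1+\alpha)$ and $Lr+z/2=(Xw+\alpha z)/(1+\alpha)$. Lemma 2.1 now gives $v(w)=Q(r)$.

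Conversely, if $N_*(u,a)=1$ and $a\ne1$, then $w=u/(1-a)$ has $\alpha=(1+a)/(1-a)$ and is mapped to $(u,a)$. The omitted point is not isolated in the sphere, so (1) follows by continuity. ∎

Call an instance *interior* if $L$ has full column rank and the least squares solution $c=(L^TL)^{-1}L^Tb$ satisfies $N_*(c)<1$. No instance with $m\le n$ is interior. The next two lemmas treat the two kinds of instances.

**Lemma 3.2.** *Suppose the instance is not interior. From any $r$ with $N_*(r)\le1$, a line search finds $r'$ with $N_*(r')=1$ and $Q(r')\le Q(r)$.*

*Proof.* If $L$ has a nonzero kernel vector, move along it until the sphere is reached. Otherwise $N_*(c)\ge1$, so the segment from $r$ to $c$ meets the sphere. The function $Q$ is nonincreasing along this segment. ∎

For an interior instance, put $G=(L^TL)^{-1}$, $\|\theta\|_G^2=\theta^TG\theta$, and
$$
\Delta(\theta)=\frac{N(\theta)-c^T\theta}{\|\theta\|_G}>0\qquad(\theta\ne0).
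$$
The following lemma is the usual description of the distance to the boundary of a convex body by supporting hyperplanes.

**Lemma 3.3.** *Suppose the instance is interior.*

1. *From any $\theta\neq0$, a line search finds $r$ with $N_*(r)=1$ and $Q(r)\le v_0+\Delta(\theta)^2$.*
2. *If $N_*(r)=N(\theta)=\theta^Tr=1$, then $v_0+\Delta(\theta)^2\le Q(r)$.*

*In particular, $v^*=v_0+\min_\theta\Delta(\theta)^2$.*

*Proof.* We have $Q(r)=v_0+\|L(r-c)\|_2^2$. The point $\bar r=c+\Delta(\theta)G\theta/\|\theta\|_G$ satisfies $\theta^T\bar r=N(\theta)$, so $N_*(\bar r)\ge1$. It also satisfies $\|L(\bar r-c)\|_2=\Delta(\theta)$. For part 1, intersect the segment from $c$ to $\bar r$ with the sphere.

Part 2 follows from $N(\theta)-c^T\theta=\theta^T(r-c)\le\|\theta\|_G\|L(r-c)\|_2$. Every point $r$ of the sphere has such a $\theta$, which gives the last assertion. ∎

We can now state the main results. They are proved in Sections 4 and 5.

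**Theorem 3.4.** *There are deterministic polynomial time algorithms with the following guarantees.*

1. *For every computable norm, the ratio is $1$ on all non-interior instances. These include all instances with $m\le n$.*
2. *For the $\ell_1$ cost, the ratio is $1$ on all instances.*
3. *Let $2\le p<\infty$, and let the norm be*
$$
\|\delta\|=\Big(\sum_i\|M_i\delta\|_2^p\Big)^{1/p},\tag{2}
$$
*where the matrices $M_i$ are part of the input and have no common nonzero kernel vector. This includes the $\ell_p$ cost. Then the ratio is $p-1$ on all instances. More precisely, $v(w)-v_0\le(p-1)(v^*-v_0)+\epsilon$.*

**Theorem 3.5.** *Assume ETH. Let $\rho\ge1$ be a constant, and suppose that either*

- *$2<p<\infty$ and $\rho<p-1$, or*
- *$1<p<2$ or $p=\infty$.*

*Then the SPG-LS with $\ell_p$ cost has no deterministic polynomial time $\rho$-approximation algorithm. This holds even for $\gamma=\epsilon=1$, and even if time $\exp((\log S)^{2-\delta})$ is allowed on inputs of size $S$, for any fixed $\delta>0$.*

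## 4. Algorithms

In Sections 4.1 and 4.2, the instance is interior and the norm has the form (2).

### 4.1. A Convex Relaxation

Append a zero column to each $M_i$. For positive semidefinite $\Theta$ of order $n+1$, define
$$
\Psi(\Theta)=\gamma\Big(\sum_i\operatorname{tr}(M_i\Theta M_i^T)^{p/2}\Big)^{2/p}+\Theta_{n+1,n+1}.
$$
Since $p\ge2$, the function $\Psi$ is convex. It is monotone in the semidefinite order, and $\Psi(\theta\theta^T)=N(\theta)^2$. Consider the problem
$$
\min_{\mu,\ \Theta\neq0}\ \frac{(1-c^T\mu)^2}{\operatorname{tr}(G\Theta)}\qquad\text{s.t.}\qquad\Theta\succeq\mu\mu^T,\quad\Psi(\Theta)\le1.\tag{3}
$$
The objective is a square divided by a linear function, so (3) is a convex program. If $N(\theta)=1$, then $(\theta,\theta\theta^T)$ is feasible and has objective value $\Delta(\theta)^2$. By Lemma 3.3, the value of (3) is at most $v^*-v_0$.

### 4.2. Rounding with Biased Signs

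We round in a basis that diagonalizes the quadratic form in the denominator, as Nemirovski et al. (1999) and Ben-Tal et al. (2002) do with uniform random signs. Adding uniform signs to $\mu$ would create a cross term in the denominator. We instead set each coefficient to $\pm R$, with a bias that preserves its mean. The next lemma says how large $R$ can be. For $t=0$ it is the two-point inequality of Bonami (1970).

**Lemma 4.1.** *Let $p\ge2$, $t\in\mathbb R$ and $R=\sqrt{(1+t^2)/(p-1)}$. If $|t|<R$, let $\eta$ be the random variable with values $\pm R$ and mean $t$. Otherwise let $\eta=t$. Then, for all $a,\beta\in\mathbb R$,*
$$
\big(\mathbb E\,|a+(\eta-t)\beta|^p\big)^{2/p}\le a^2+\beta^2 .
$$

*Proof.* We may assume $|t|<R$ and $\beta\ne0$. We use the sharp uniform smoothness of $L_p$ (see Ball et al., 1994) in the following form. For a constant $a'$ and a nonconstant random variable $Y$ with finitely many values,
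$$
\|a'+Y\|_{L_p}^2\le a'^2+2a'\,\mathbb EY+(p-1)\|Y\|_{L_p}^2.\tag{4}
$$
This is clear when $a'=0$. Otherwise put $Z=a'+sY$ and $\phi(s)=\|Z\|_{L_p}^2>0$. Then $\phi'(0)=2a'\mathbb EY$, and
$$
\phi''(s)=2(p-1)\|Z\|_{L_p}^{2-p}\,\mathbb E\big[|Z|^{p-2}Y^2\big]-2(p-2)\|Z\|_{L_p}^{2-2p}\big(\mathbb E[|Z|^{p-2}ZY]\big)^2 .
$$
By Hölder's inequality, $\phi''\le2(p-1)\|Y\|_{L_p}^2$. This proves (4).

Now take $a'=a-t\beta$ and $Y=\eta\beta$. Whatever the bias, $\|Y\|_{L_p}=R|\beta|$. The right side of (4) is therefore $a'^2+2a't\beta+(1+t^2)\beta^2=a^2+\beta^2$. ∎

**Algorithm 1: Rounding a feasible point $(\mu,\Theta)$ of (3)**

1. Using a spectral decomposition of $G^{1/2}(\Theta-\mu\mu^T)G^{1/2}$, write $\Theta-\mu\mu^T=\sum_{j=1}^Js_js_j^T$, with $s_j\ne0$ and $s_i^TGs_j=0$ for $i\ne j$.
2. Set $t_j=\mu^TGs_j/\|s_j\|_G^2$ and $R_j=\sqrt{(1+t_j^2)/(p-1)}$. For $0\le j\le J$, define
$$
\Sigma_j=\sum_{i>j}s_is_i^T,\qquad\Phi_j(\theta)=\Psi(\theta\theta^T+\Sigma_j)^{1/2}-c^T\theta .
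$$
3. Set $\theta^0=\mu$. For $j=1,\dots,J$, do the following. If $|t_j|\ge R_j$, set $\theta^j=\theta^{j-1}$. Otherwise, let $\theta^j$ be whichever of the two points $\theta^{j-1}+(\pm R_j-t_j)s_j$ has the smaller value of $\Phi_j$.
4. Return $\theta=\theta^J$.

**Proposition 4.2.** *The output of Algorithm 1 is nonzero and satisfies*
$$
\Delta(\theta)^2\le(p-1)\,\frac{(1-c^T\mu)^2}{\operatorname{tr}(G\Theta)} .
$$

*Proof.* We first bound the denominator of $\Delta$. Write $\mu=\mu_\perp+\sum_jt_js_j$, where $\mu_\perp$ is $G$-orthogonal to every $s_j$. Then $\theta=\mu_\perp+\sum_j\eta_js_j$, with $|\eta_j|\ge R_j$ for every $j$. Since $p-1\ge1$,
$$
\|\theta\|_G^2\ge\frac{\|\mu_\perp\|_G^2+\sum_j(1+t_j^2)\|s_j\|_G^2}{p-1}=\frac{\operatorname{tr}(G\Theta)}{p-1}>0.\tag{5}
$$

For the numerator, we show that $\Phi_j(\theta^j)\le\Phi_{j-1}(\theta^{j-1})$. Let $\eta$ be the random variable of Lemma 4.1 for $t=t_j$, and put
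$$
\tilde\theta=\theta^{j-1}+(\eta-t_j)s_j,\qquad\Theta_{\rm new}=\tilde\theta\tilde\theta^T+\Sigma_j,\qquad\Theta_{\rm old}=\theta^{j-1}(\theta^{j-1})^T+\Sigma_{j-1}.
$$
Let $Z_i=\operatorname{tr}(M_i\Theta_{\rm new}M_i^T)$. Apply the triangle inequality in $L_{p/2}$, and then apply Lemma 4.1 to each row of $M_i$. This gives
$$
\|Z_i\|_{L_{p/2}}\le\|M_i\theta^{j-1}\|_2^2+\|M_is_j\|_2^2+\operatorname{tr}(M_i\Sigma_jM_i^T)=\operatorname{tr}(M_i\Theta_{\rm old}M_i^T).
$$
The same lemma gives $\mathbb E(\Theta_{\rm new})_{n+1,n+1}\le(\Theta_{\rm old})_{n+1,n+1}$, because the $L_2$ norm is at most the $L_p$ norm. By Jensen's inequality,
$$
\mathbb E\Big(\sum_iZ_i^{p/2}\Big)^{2/p}\le\Big(\sum_i\mathbb EZ_i^{p/2}\Big)^{2/p}.
$$
Hence $\mathbb E\Psi(\Theta_{\rm new})\le\Psi(\Theta_{\rm old})$.

The square root is concave and $\mathbb E\tilde\theta=\theta^{j-1}$, so $\mathbb E\Phi_j(\tilde\theta)\le\Phi_{j-1}(\theta^{j-1})$. The algorithm chooses the best outcome of $\tilde\theta$, which proves the claim. Chaining over $j$,
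$$
0<N(\theta)-c^T\theta=\Phi_J(\theta^J)\le\Phi_0(\mu)\le1-c^T\mu.\tag{6}
$$
Inequalities (5) and (6) prove the proposition. ∎

For $p=2$, the proposition shows that (3) is exact. This recovers the global solvability of the Euclidean game.

### 4.3. Proof of Theorem 3.4

For part 1, minimize $Q$ over the convex set $\{N_*\le1\}$, and apply Lemmas 3.2 and 3.1. For the other two parts we may therefore assume that the instance is interior.

For part 3, solve (3), run Algorithm 1, and recover $w$ through Lemmas 3.3 and 3.1. Proposition 4.2 gives the stated bound.

For part 2, let $r=(u,a)$ be optimal in (1), and choose $j$ with $|u_j|=\|u\|_\infty$. The vector $\theta=(u_je_j/\gamma,\ a)$ satisfies $N(\theta)=\theta^Tr=1$. By Lemma 3.3, it minimizes $\Delta$. So it suffices to minimize $\Delta$ on each of the $n$ planes $\operatorname{span}(e_j,e_{n+1})$. On such a plane, $N(\theta)^2=\gamma\theta_j^2+\theta_{n+1}^2$. Sections 4.1 and 4.2 use only that $G\succ0$ and that $c^T\theta<N(\theta)$ for $\theta\ne0$. They thus apply to each plane with $p=2$ and give ratio $1$.

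It remains to account for finite precision. The function $Q$ is $2^{\rm poly}$-Lipschitz on the unit ball of $N_*$. If $L$ has full column rank and $N_*(c)$ is within a sufficiently small $2^{-\rm poly}$ of $1$, then $c/N_*(c)$ is already accurate enough, since $v^*\ge Q(c)$. Otherwise we can tell whether the instance is interior.

In the interior case, $1-c^T\mu\ge1-N_*(c)\ge2^{-\rm poly}$ on the feasible set of (3). Hence $\operatorname{tr}(G\Theta)\ge2^{-\rm poly}$ at all nearly optimal points, and it is enough to meet (5) and (6) up to errors $2^{-\rm poly}$. Polynomially many bits achieve this, after vectors $s_j$ of negligible length are discarded. Finally, a point very close to $(0,1)$ is moved by $2^{-\rm poly}$ along the sphere before Lemma 3.1 is inverted. ∎

## 5. Complexity Lower Bounds

We first explain where the factor $p-1$ comes from. Let $q<2$ be conjugate to $p$, and perturb the all-ones vector by a vector $h$ whose entries sum to zero. If the entries of $h$ are small, $\sum_i|1+h_i|^q$ increases by about $\frac{q(q-1)}2\|h\|_2^2$. If $h$ instead flips the signs of a few coordinates, the increase is about $\frac q2\|h\|_2^2$. The ratio is $1/(q-1)=p-1$. We will construct subspaces for which it is hard to tell whether a perturbation of the second kind is available.

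### 5.1. Detecting a Non-Gaussian Vector

Let $g$ be a standard Gaussian variable. Functions act on vectors entrywise, and $\operatorname{avg}h$ denotes the mean of the entries of $h$. Call $h$ *$K$-Gaussian* if
$$
|\operatorname{avg}h^j-\mathbb Eg^j|\le1/K\qquad\text{for }j=1,\dots,K.
$$
Let $\phi$ have polynomial growth and finitely many discontinuities. The Gaussian law is determined by its moments, so the method of moments and uniform integrability give
$$
\sup_{h\ K\text{-Gaussian}}\big|\operatorname{avg}\phi(h)-\mathbb E\phi(g)\big|\longrightarrow0\qquad(K\to\infty).\tag{7}
$$
The supremum is over vectors of all dimensions.

**Theorem 5.1.** *Fix integers $D,K\ge2$. Given a 3SAT formula with $\nu$ clauses, one can compute, deterministically in time $2^{\tilde O(\sqrt\nu)}$, a rational basis of a subspace $V\subseteq\mathbb R^n$ with $n\ge\nu$ and the following properties.*

1. *If the formula is satisfiable, there is a $K$-Gaussian vector $\ell$ such that $f(\ell)\in V$ for every polynomial $f$ of degree at most $D$ with $\mathbb Ef(g)=0$.*
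2. *If it is unsatisfiable, every $h\in V$ with $\operatorname{avg}h^2=1$ is $K$-Gaussian.*

The proof uses two lemmas. The first is a real, symmetric version of the hardness of optimization over product states (Aaronson et al., 2009; Harrow & Montanaro, 2013). Its proof follows the method of those papers and is deferred to Appendix A. We write $\Pi_W$ for the orthogonal projection onto $W$.

**Lemma 5.2.** *Fix $\eta>0$. Given a 3SAT formula with $\nu$ clauses, one can compute in time $2^{\tilde O(\sqrt\nu)}$ a rational basis of a subspace $W\subseteq\mathbb R^d\otimes\mathbb R^d$ with the following properties. If the formula is satisfiable, then $x\otimes x\in W$ for some unit vector $x$. Otherwise, $\|\Pi_W(a\otimes a')\|_2\le\eta\|a\|_2\|a'\|_2$ for all $a,a'\in\mathbb R^d$.*

The second is a standard discretization.

**Lemma 5.3.** *For fixed $J$, one can compute in time $d^{O(1)}$ a multiset $\Omega\subset\mathbb Q^d$ on which the average of every polynomial of degree at most $J$ equals its standard Gaussian expectation.*

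*Proof.* The rational vector $(\mathbb Eg^j)_{j=1}^J$ lies in the interior of the convex hull of the curve $t\mapsto(t,\dots,t^J)$. Otherwise, a nonzero nonnegative polynomial would have Gaussian mean zero. The vector is therefore a rational convex combination of rational points of the curve. This gives a fixed multiset of $B$ rationals whose first $J$ moments are Gaussian.

Now choose the $d$ coordinates from this multiset, uniformly and $J$-wise independently. For prime $B$, a sample space of size $d^{O(1)}$ is obtained by evaluating polynomials of degree less than $J$ over an extension of $\mathbb F_B$ with at least $d$ elements, and mapping linearly onto $\mathbb F_B$. For general $B$, take a product over its prime factors. A monomial of degree at most $J$ involves at most $J$ coordinates, so its average is correct. ∎

*Proof of Theorem 5.1.* Apply Lemma 5.2 with $\eta=1/(KD^K(KD)!)$. Let $W_1=\mathbb R^d$. For $t\ge2$, let $W_t$ be the space of symmetric tensors in $W\otimes(\mathbb R^d)^{\otimes(t-2)}$.

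For a symmetric tensor $T$ of order $t$, define the polynomial
$$
I(T)(\zeta)=\sum_{i_1,\dots,i_t}T_{i_1\cdots i_t}\prod_{l=1}^d\mathrm{He}_{n_l}(\zeta_l).
$$
Here $n_l$ counts the occurrences of $l$ among $i_1,\dots,i_t$, and $\mathrm{He}_k$ is the monic Hermite polynomial. We use two standard facts (Janson, 1997, Chapter 3).

- For a unit vector $x$, $I(x^{\otimes t})(\zeta)=\mathrm{He}_t(x^T\zeta)$.
- The Gaussian expectation of $I(T^{(1)})\cdots I(T^{(j)})$ is a sum over *diagrams*. A diagram is a perfect matching of all index positions in which no two positions of the same factor are matched. Its value is the corresponding full contraction of the tensors.

Take $\Omega$ from Lemma 5.3 with $J=DK$, repeated if necessary so that $n=|\Omega|\ge\nu$. Define
$$
V=\Big\{(P(\zeta))_{\zeta\in\Omega}\ :\ P=\sum_{t=1}^DI(T_t),\quad T_t\in W_t\Big\}.
$$
Since $D$ and $K$ are fixed, rational linear algebra gives a basis of $V$ within the stated time.

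Suppose the formula is satisfiable. Then $x^{\otimes t}\in W_t$ for every $t$. The vector $\ell=(x^T\zeta)_{\zeta\in\Omega}$ is $K$-Gaussian, and $\mathrm{He}_t(\ell)\in V$ for $1\le t\le D$. These Hermite polynomials span the polynomials of degree at most $D$ with Gaussian mean zero. This proves part 1.

Now suppose the formula is unsatisfiable. Let $T\in W_t$ and $1\le r<t$. View $T$ as a matrix whose rows are indexed by $r$ positions and whose columns are indexed by the other $t-r$. We claim that
$$
\text{this matrix has operator norm at most }\eta\|T\|_2.\tag{8}
$$
Indeed, write unit tensors of orders $r$ and $t-r$ as $U=\sum_\alpha e_\alpha\otimes a_\alpha$ and $U'=\sum_\beta a'_\beta\otimes e_\beta$. Here $a_\alpha,a'_\beta\in\mathbb R^d$, and $e_\alpha,e_\beta$ are standard basis tensors. By symmetry, $T$ is fixed by $\Pi_W$ acting on positions $r$ and $r+1$. Therefore
$$
\langle T,U\otimes U'\rangle^2\le\|T\|_2^2\sum_{\alpha,\beta}\|\Pi_W(a_\alpha\otimes a'_\beta)\|_2^2\le\eta^2\|T\|_2^2 .
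$$

Bounds such as (8) are known to force a Gaussian limit (Nualart & Peccati, 2005; De & Servedio, 2014). We give the short argument for moments. Let $h\in V$ come from $P=\sum_tI(T_t)$, with $\operatorname{avg}h^2=1$. For $j\le K$, $\operatorname{avg}h^j$ equals the Gaussian moment $\mathbb EP^j$. In particular $\sum_tt!\,\|T_t\|_2^2=1$, so $\|T_t\|_2\le1$.

Expand $\mathbb EP^j$ into at most $D^K(KD)!$ diagrams. Regard each as a loopless multigraph on the $j$ factors. No vertex is isolated. The diagrams in which every component has two vertices contribute $(j-1)!!\,(\sum_tt!\|T_t\|_2^2)^{j/2}$ for even $j$, and $0$ for odd $j$. Their total is thus $\mathbb Eg^j$.

Every other diagram has a vertex with two distinct neighbors. Its tensor, of order $t$ say, shares $r$ indices with one of these neighbors, where $1\le r<t$. By (8), contracting these indices gives a tensor of Euclidean norm at most $\eta$. Continue by merging two tensors at a time along all their shared indices. By the Cauchy–Schwarz inequality, each merged tensor has norm at most the product of the two norms. So the diagram has absolute value at most $\eta$.

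It follows that $|\operatorname{avg}h^j-\mathbb Eg^j|\le D^K(KD)!\,\eta=1/K$. ∎

### 5.2. Proof of Theorem 3.5

Let $q\in[1,\infty)$ be conjugate to $p$. For vectors, write $\|h\|_{L_q}=(\operatorname{avg}|h|^q)^{1/q}$. Choose $\rho'>\rho$, with $\rho'<p-1$ if $2<p<\infty$.

*Step 1: a distribution that beats the Gaussian.* We find a bounded random variable $\xi$, with mean zero and variance $\sigma^2>0$, such that
$$
\mathbb E|1+\xi|^q>\mathbb E\big|1+\sqrt{\rho'}\,\sigma g\big|^q.\tag{9}
$$

Suppose $1\le q<2$, so that $\rho'(q-1)<1$. Let $\xi=-2$ with probability $\tau$, and $\xi=2\tau/(1-\tau)$ otherwise. Then $\sigma^2=4\tau/(1-\tau)$. By Bernoulli's inequality, the left side of (9) is at least $1+2q\tau$. Taylor expansion gives $\mathbb E|1+tg|^q=1+\frac{q(q-1)}2t^2+o(t^2)$ as $t\to0$. So the right side is $1+2q\tau\rho'(q-1)+o(\tau)$, and (9) holds for small $\tau$.

Suppose $q>2$. Let $\xi$ be a Bernoulli variable with parameter $\tau$, centered and scaled to variance one. As $\tau\to0$, the left side of (9) tends to infinity and the right side is constant.

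In both cases $\xi$ can be written as a step function of $g$. Polynomials are dense in the Gaussian space $L_{\max(q,2)}$, and (9) is strict. We may therefore replace $\xi$ by $f(g)$, where $f$ is a polynomial with $\mathbb Ef(g)=0$. From now on $\sigma^2=\mathbb Ef(g)^2$. Put
$$
t_0=\sqrt{\rho'}\sigma,\qquad\kappa_0=\|1+t_0g\|_{L_q}\ge1,\qquad\beta=\tfrac15\big(\|1+f(g)\|_{L_q}-\kappa_0\big)>0 .
$$
Fix $\bar\sigma>\sigma$ with $\rho\bar\sigma^2<t_0^2$. By (7), there is $K\geq 2$ such that every $K$-Gaussian vector $h$ satisfies
$$
\operatorname{avg}f(h)^2\le\bar\sigma^2,\qquad\|\mathbf 1+f(h)\|_{L_q}\ge\kappa_0+4\beta,\qquad\|\mathbf 1+t_0h\|_{L_q}\le\kappa_0+\beta.\tag{10}
$$
All these constants depend only on $p$ and $\rho$.

*Step 2: the instance.* Apply Theorem 5.1 with this $K$ and $D=\max(2,\deg f)$. Choose a rational $\lambda>0$ of polynomial size such that
$$
\kappa:=\lambda n^{-1/q}\in[\kappa_0+3\beta,\ \kappa_0+4\beta].
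$$
For $r=(u,a)$, write $h=\lambda u-\mathbf 1$ and set
$$
Q(r)=\|h\|_2^2+n^2\|h-\Pi_Vh\|_2^2+n^2a^2 .
$$
This has the form $\|Lr-b\|_2^2$, with rational $L$ and $b$ and with $m=2n+1$ rows. Define the game by $(X\ \ z)=2L$, $y=b+z/2$ and $\gamma=1$. The constraint in (1) becomes
$$
|a|\le1,\qquad\|\mathbf 1+h\|_{L_q}=\kappa\sqrt{1-a^2}.\tag{11}
$$

*Step 3: satisfiable formulas.* Take $\ell$ from Theorem 5.1. By (10), $\|\mathbf 1+f(\ell)\|_{L_q}\ge\kappa>1$. So for some $t\in(0,1]$, the pair $h=tf(\ell)\in V$ and $a=0$ satisfies (11). Hence $v^*\le\bar\sigma^2n$.

*Step 4: unsatisfiable formulas.* Suppose that a point satisfying (11) has $Q\le t_0^2n$. Then
$$
\|\Pi_Vh\|_{L_2}\le t_0,\qquad\|h-\Pi_Vh\|_\infty\le t_0/\sqrt n,\qquad|a|\le t_0/\sqrt n .
$$
Write $\Pi_Vh=th'$, where $0\le t\le t_0$, $h'\in V$ and $\operatorname{avg}h'^2=1$. By Theorem 5.1, $h'$ is $K$-Gaussian. Convexity in $t$ and (10) give
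$$
\|\mathbf 1+th'\|_{L_q}\le\max\{1,\|\mathbf 1+t_0h'\|_{L_q}\}\le\kappa_0+\beta .
$$
Thus $\|\mathbf 1+h\|_{L_q}\le\kappa_0+\beta+t_0/\sqrt n$. On the other hand, (11) gives $\|\mathbf 1+h\|_{L_q}\ge(\kappa_0+3\beta)\sqrt{1-t_0^2/n}$. For large $n$ this is a contradiction, so $v^*\ge t_0^2n$.

*Step 5: conclusion.* Run a $\rho$-approximation algorithm with $\epsilon=1$, and evaluate the loss of its output to within $1$. The loss is at most $\rho\bar\sigma^2n+1$ for a satisfiable formula and at least $t_0^2n$ otherwise. For large $\nu$, this decides satisfiability. The instance has size $S=2^{\tilde O(\sqrt\nu)}$, so $\exp((\log S)^{2-\delta})=2^{o(\nu)}$. This contradicts ETH. ∎

### 5.3. A Consequence for Sparse PCA

Sparse PCA asks for the maximum of $x^TAx$ over unit vectors with at most $k$ nonzero entries, where $A\succeq0$. Chan et al. (2016) exclude constant-factor approximation under the Small-Set Expansion Hypothesis. Theorem 5.1 gives this conclusion under ETH.

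**Corollary 5.4.** *Assume ETH and fix $\epsilon\in(0,1/2)$. Even when $A$ is an orthogonal projection, no deterministic polynomial time algorithm distinguishes sparse PCA instances of value at least $1-\epsilon$ from those of value at most $\epsilon$.*

*Proof.* For $A=\Pi_V$, the value is the largest fraction of $\|h\|_2^2$ carried by $k$ coordinates, over nonzero $h\in V$. Fix a small $\tau$, choose $t$ with $\Pr(g>t)=\tau$, and set $k=\lfloor2\tau n\rfloor$.

The variable $1_{g>t}-\tau$ has a fraction $1-\tau$ of its second moment on $\{g>t\}$. So some polynomial $f$ with Gaussian mean zero has a fraction greater than $1-2\tau$ there. For satisfiable formulas and large $K$, (7) shows that $f(\ell)$ gives a value of at least $1-2\tau$. For unsatisfiable formulas, the Cauchy–Schwarz inequality bounds the fraction for each normalized $h\in V$ by $(2\tau\operatorname{avg}h^4)^{1/2}\le\sqrt{8\tau}$. ∎

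## 6. Conclusion

Under ETH, we have determined the optimal constant approximation ratio of the SPG-LS for each $\ell_p$ cost. The game can be solved to arbitrary accuracy in polynomial time exactly when $p\in\{1,2\}$. The best ratio is $p-1$ for $2<p<\infty$, and no constant ratio is possible for the remaining values. All of the difficulty lies in interior instances, which have more samples than features.

Two questions remain open. Our lower bounds assume ETH, and we do not know whether improving on $p-1$ is NP-hard. Our algorithm solves a convex program with a matrix variable, and we do not know whether a factorization-free method can reach the same ratio.

## Appendix A. Deferred Proof of Lemma 5.2

We use three published results.

**(F1)** (Dinur, 2007, with the degree reduction of Papadimitriou & Yannakakis, 1991.) A 3SAT formula with $\nu$ clauses can be transformed in polynomial time into one with $\tilde O(\nu)$ clauses, in which each variable occurs $O(1)$ times. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates a constant fraction of the new clauses.

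**(F2)** (The product test; Harrow & Montanaro, 2013.) Let $H=(\mathbb C^e)^{\otimes s}$. On $H\otimes H$, let $F_i$ exchange the $i$-th factors of the two copies, and let $\mathcal S=\prod_i(I+F_i)/2$. There is an absolute constant $C_0$ with the following property. If a unit vector $a$ satisfies $\|\mathcal S(a\otimes a)\|_2^2\ge1-\tau$, then $|\langle a,\psi_1\otimes\dots\otimes\psi_s\rangle|^2\ge1-C_0\tau$ for some unit vectors $\psi_i$.

**(F3)** (Banach, 1938.) For a symmetric tensor $a$, the maximum of $|\langle a,\psi_1\otimes\dots\otimes\psi_s\rangle|$ over unit vectors is attained with $\psi_1=\dots=\psi_s$.

*Step 1: a linear subspace.* Apply (F1). A clause is satisfied exactly when the sum of its three literals equals $1$ plus the sum of two suitably chosen slack bits. This gives an integer system $A\chi=\beta$ in $k=\tilde O(\nu)$ bits. The matrix $A$ has bounded entries and boundedly many nonzeros in each row and column, so $\|A\|_{\rm op}=O(1)$. For a satisfiable formula, the system has a solution in $\{0,1\}^k$. Otherwise, $\|A\chi-\beta\|_2^2=\Omega(k)$ for every $\chi\in\{0,1\}^k$. By taking disjoint copies, we may assume that $k$ exceeds any given constant.

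Define
$$
E=\{(\psi^0,\psi^1)\in\mathbb R^{2k}:\ \psi^0+\psi^1=t\mathbf 1\text{ and }A\psi^1=t\beta\text{ for some }t\}.
$$
A solution $\chi$ gives the unit vector $(\mathbf 1-\chi,\chi)/\sqrt k\in E$, for which $\psi_i^0\psi_i^1=0$ for all $i$.

In the unsatisfiable case, we claim that there is an absolute constant $c_0\in(0,1)$ such that every unit vector $\psi$ in the complexification $E_{\mathbb C}$ satisfies
$$
\sum_i\pi_i\ge c_0,\qquad\text{where }\pi_i=\min(|\psi_i^0|^2,|\psi_i^1|^2).\tag{12}
$$
To see this, set $\chi_i=1$ if $|\psi^0_i|\le|\psi^1_i|$, and $\chi_i=0$ otherwise. Let $e=\psi^1-t\chi$. Then $|e_i|^2=\pi_i$ and $Ae=t(\beta-A\chi)$, so $|t|\sqrt k=O(\|e\|_2)$. Both $\psi^0$ and $\psi^1$ have norm at most $\|e\|_2+|t|\sqrt k=O(\|e\|_2)$. This proves (12).

*Step 2: a birthday estimate.* Put $s=\lceil48\sqrt k/c_0^2\rceil$. Say that two strings in $([k]\times\{0,1\})^s$ *conflict* if, for some $i$, the first contains $(i,0)$ and the second contains $(i,1)$. Let $\psi$ satisfy (12). Draw all $2s$ letters independently, taking $(i,j)$ with probability $|\psi_i^j|^2$. We show that the strings conflict with probability at least $1/2$.

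The set $\mathcal I=\{i:\pi_i\ge c_0/(2k)\}$ has $\pi$-mass at least $c_0/2$. Reveal the first string letter by letter, and let $\mathcal J$ be the set of $i\in\mathcal I$ for which $(i,0)$ has appeared. While $\pi(\mathcal J)<k^{-1/2}\le c_0/4$, each letter enlarges $\mathcal J$ with probability at least $c_0/4$. At most $\lceil2\sqrt k/c_0\rceil$ enlargements are needed to reach $\pi(\mathcal J)\ge k^{-1/2}$.

The expected number of letters required is thus at most $12\sqrt k/c_0^2$. By Markov's inequality, $s$ letters suffice with probability at least $3/4$. Given this event, the second string avoids a conflict with probability at most $(1-k^{-1/2})^s<1/4$.

*Step 3: a constant gap.* Let $H=(\mathbb C^{2k})^{\otimes s}$, and let $P$ be the projection onto the symmetric tensors in $E_{\mathbb C}^{\otimes s}$. On $H\otimes H$, let $\mathcal C$ be the coordinate projection onto pairs of strings that do not conflict. Define
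$$
M=(P\otimes P)\,\frac{\mathcal S+\mathcal C}2\,(P\otimes P).
$$
This is a rational symmetric matrix with $0\preceq M\preceq I$. For a positive semidefinite operator on a twofold tensor product, let $\omega(\cdot)$ be the maximum of its quadratic form over $a\otimes a'$, with $a$ and $a'$ complex unit vectors.

If the formula is satisfiable, the unit vector $\psi$ from Step 1 gives a vector $\psi^{\otimes s}\otimes\psi^{\otimes s}$ fixed by $M$.

Suppose the formula is unsatisfiable and $\omega(M)\ge1-\tau$. Projecting and normalizing, we may take the maximizing vectors $a,a'$ in the range of $P$. The quadratic forms of $\mathcal S$ and $\mathcal C$ at $a\otimes a'$ are then both at least $1-2\tau$. Since $\mathcal S\preceq(I+\prod_iF_i)/2$, we get $|\langle a,a'\rangle|^2\ge1-4\tau$. So, up to a phase, $\|a-a'\|_2=O(\tau^{1/2})$, and hence $\|\mathcal S(a\otimes a)\|_2^2\ge1-O(\tau^{1/2})$.

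By (F2) and (F3), there is a unit vector $\psi$ with $|\langle a,\psi^{\otimes s}\rangle|^2\ge1-O(\tau^{1/2})$. Projecting $\psi$ onto $E_{\mathbb C}$ and normalizing does not decrease this overlap, so we may take $\psi\in E_{\mathbb C}$. Up to a phase, $a\otimes a'$ is now within $O(\tau^{1/4})$ of $\psi^{\otimes2s}$. By Step 2, the quadratic form of $\mathcal C$ at $\psi^{\otimes2s}$ is at most $1/2$. Therefore $1-2\tau\le1/2+O(\tau^{1/4})$. We conclude that $\omega(M)\le1-\tau_0$ for an absolute constant $\tau_0>0$.

*Step 4: amplification.* The operator $M$ is *separable*, meaning that $M=\sum_lA_l\otimes B_l$ with complex matrices $A_l,B_l\succeq0$. This is clear for $\mathcal C$. On its pair of factors, $(I+F_i)/2$ is a positive multiple of the average of $\phi\phi^*\otimes\phi\phi^*$ over complex unit vectors $\phi$. So $\mathcal S$ is separable too, and conjugation by $P\otimes P$ preserves separability.

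For separable $M$ and any $M'\succeq0$ on $H'\otimes H'$, we have $\omega(M\otimes M')\le\omega(M)\,\omega(M')$, where the factors are grouped as $(H\otimes H')\otimes(H\otimes H')$. Indeed, for unit vectors $a,a'\in H\otimes H'$, the partial traces
$$
\alpha_l=\operatorname{tr}_H\big((A_l\otimes I)aa^*\big),\qquad\alpha'_l=\operatorname{tr}_H\big((B_l\otimes I)a'a'^*\big)
$$
are positive semidefinite. The quadratic form of $M\otimes M'$ at $a\otimes a'$ equals
$$
\sum_l\operatorname{tr}\big(M'(\alpha_l\otimes\alpha'_l)\big)\le\omega(M')\sum_l\operatorname{tr}\alpha_l\,\operatorname{tr}\alpha'_l=\omega(M')\operatorname{tr}\big(M(\operatorname{tr}_{H'}aa^*\otimes\operatorname{tr}_{H'}a'a'^*)\big)\le\omega(M')\,\omega(M).
$$

Choose a constant $j$ with $(1-\tau_0)^j\le\eta^2$, and put $d=(2k)^{sj}$. Let $W\subseteq\mathbb R^d\otimes\mathbb R^d$ be the real kernel of $I-M^{\otimes j}$. A rational basis of $W$ can be computed in time $d^{O(1)}=2^{\tilde O(\sqrt\nu)}$.

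If the formula is satisfiable, $W$ contains $x\otimes x$ for the unit vector $x=\psi^{\otimes sj}$. Otherwise, $\Pi_W\preceq M^{\otimes j}$ gives $\|\Pi_W(a\otimes a')\|_2^2\le(1-\tau_0)^j\le\eta^2$ for all unit vectors $a$ and $a'$. ∎
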